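# DIFFERENTIATION ALONG HYPERBOLIC CROSSES AND THE PRODUCT NEAREST NEIGHBOR ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a sample $X_1,\ldots,X_n$ from a density $f$ on $\mathbb R^d$, let $D_k(x)$ be the $k$-th smallest of the products $\prod_i|x_i-X_{ji}|$. The scale-invariant density estimate

$$g_{k,n}(x)=\frac{k\,(d-1)!}{2^d\,n\,\log^{d-1}\!\big(n/(k(d-1)!)\big)\,D_k(x)}$$

is known to be consistent almost everywhere when $k\to\infty$, $k=o(\log n)$, and $f$ and its marginals belong to $L(\log L)^{d-1}$, the sharp class for differentiation by rectangles. We show that the estimate is not subject to this barrier. In every dimension it is consistent almost everywhere when $f\in L(\log\log L)^{2+\epsilon}$, with no condition on the marginals, and for all $k\to\infty$ with $k/n\to0$. The reason is a new differentiation theorem: the hyperbolic crosses $\{\prod_i|y_i-x_i|\le t\}$ differentiate this class, although the rectangles that compose them do not. For arbitrary densities we obtain consistency in measure and a pointwise bound of order $(\log\log\log n)^{2+\epsilon}$.

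**Keywords and phrases.** Density estimation, nearest neighbor estimate, scale invariance, hyperbolic cross, differentiation of integrals, maximal inequality, multiparameter martingale.

**Mathematics Subject Classifications:** Primary 62G07, 42B25. Secondary 28A15, 60G42.

## 1. Introduction.

This paper concerns a density estimate that does not depend on the units in which the coordinates are measured. Let $X_1,\ldots,X_n$ be independent with density $f$ on $\mathbb R^d$, $d\ge2$. Devroye and Krzyżak (2002) proposed to rank the data by $\prod_i|x_i-X_{ji}|$, a ranking that no shift or rescaling of the axes can change. With $D_k(x)$ the $k$-th smallest product, their estimate is

$$g_{k,n}(x)=\frac{t_n}{D_k(x)},\qquad t_n=\frac{k\,(d-1)!}{2^d\,n\,\log^{d-1}\!\big(n/(k(d-1)!)\big)} .$$

They gave the following result, with a sketch of proof.

**THEOREM 1** (Devroye and Krzyżak, 2002). *Suppose that $\int g\log^{d-1}(1+g)<\infty$ for $g=f$ and for every marginal $g$ of $f$. If $k\to\infty$ and $k/\log n\to0$, then $g_{k,n}(x)\to f(x)$ in probability at almost all $x$.*

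The integrability condition comes from the geometry. The neighborhoods used by the estimate are the hyperbolic crosses $x+H_t$, where

$$H_t=\Big\{y\in\mathbb R^d:\ \prod_{i=1}^d|y_i|\le t\Big\}.$$

A cross is a union of rectangles of equal volume and of every eccentricity. Rectangles differentiate $L(\log L)^{d-1}$ by the theorem of Jessen, Marcinkiewicz and Zygmund (1935), and by Saks (1935) they differentiate no larger Orlicz class. It is natural to ask whether the estimate inherits this limitation.

It does not. Put $\ell(u)=\log\log(u+16)$, so that $\ell\ge1$. Our only condition, the same in all dimensions, is

$$\int f\,\ell(f)^{2+\epsilon}<\infty\quad\text{for some }\epsilon>0. \tag{1}$$

We prove that under (1), at almost all $x$,

$$\frac1{v(t)}\int_{x+H_t}f\ \to\ f(x)\quad\text{as }t\downarrow0,\qquad\text{where}\quad v(t)=\frac{2^d\,t\log^{d-1}(1/t)}{(d-1)!}.$$

It follows that $g_{k,n}$ is consistent almost everywhere under the classical conditions $k\to\infty$, $k/n\to0$ of Loftsgaarden and Quesenberry (1965). It is strongly consistent if also $k/\log n\to\infty$. Condition (1) holds in particular for the planar densities, lying in $L(\log L)^a$ for all $a<1$, with which Devroye and Krzyżak showed that locally adapted product kernel estimates can diverge almost everywhere.

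We have not removed (1) altogether. Section 6 shows what we can prove without it.

Standard tools give less. The mass of the central part of a cross is controlled by an *average* of rectangle means, and this average can be written as a mixture of ordinary martingales. Doob's inequality then handles $L\log L$. For the scales $t=2^{-N}$ with $L/2\le N\le L$, the summation lemma of Stein and Weiss (1969) gives a weak type inequality with constant $O(\log L)$. Neither argument uses any relation between the martingales. Maximal functions over dilates of a starlike set were studied by Chanillo, Watson and Wheeden (1993), but $H_t$ has infinite measure, and its truncations are not dilates of one set.

Our argument rests on one observation. The average can grow only when one of its terms jumps upward, and such a jump is determined by a single rectangle. Every other rectangle of the same volume is at least as thin in some direction. Hence, given the jump, the whole average has an exponential tail outside a small exceptional set. Sorting rectangles by such a direction goes back to Córdoba (1979); see Rey (2026) for related exponential bounds for planar antichains.

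Sections 2 and 3 contain the maximal inequality, and Section 4 the differentiation theorem. The statistical results are in Sections 5 to 7. We write $\lambda$ for Lebesgue measure and $C$ for constants that depend only on $d$.

## 2. Two lemmas on nonnegative martingales.

The first lemma is the classical energy inequality (Garsia, 1973).

**LEMMA M1.** *Let $Z_0,\ldots,Z_{L-1}\ge0$ be adapted to a filtration $(\mathcal G_j)$, and put $S_j=\sum_{q\ge j}Z_q$. If $\mathbf E\{S_j\mid\mathcal G_j\}\le\eta$ for all $j$, then*

$$\mathbf P\{S_j>u\mid\mathcal G_j\}\le2e^{-u/(2\eta)}\quad\text{for all }j\text{ and }u>0 .$$

PROOF. For an integer $p\ge1$,

$$S_j^p=\sum_{q\ge j}(S_q^p-S_{q+1}^p)\le p\sum_{q\ge j}Z_qS_q^{p-1}.$$

Conditioning the $q$-th term on $\mathcal G_q$ and using induction on $p$ gives $\mathbf E\{S_j^p\mid\mathcal G_j\}\le p!\,\eta^p$. Thus $\mathbf E\{e^{S_j/(2\eta)}\mid\mathcal G_j\}\le2$, and Markov's inequality applies. □

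The second lemma replaces a martingale by a process with little upward movement. The count in its proof is the upcrossing argument of Dubins (1962).

**LEMMA M2.** *Let $(W_j)_{j\ge0}$ be a nonnegative martingale with mean $m$, and let $T\ge2$ be an integer. There is an adapted process $Y_j\ge0$, with $Y_{-1}=0$, such that*

$$Y_j\le2W_j,\qquad \min(W_j,2^T)\le2+4Y_j,\qquad \mathbf E\sum_{j\ge0}(Y_j-Y_{j-1})_+\le Tm .$$

PROOF. For $0\le s<T$, define a switch $U^s_j$ starting from $U^s_{-1}=0$. It equals $1$ if $W_j>2^{s+1}$, equals $0$ if $W_j\le2^s$, and keeps its previous value otherwise. Set $Y_j=\sum_s2^sU_j^s$.

As $U^s_j=1$ implies $W_j>2^s$, we have $Y_j\le2W_j$. If $z=\min(W_j,2^T)>2$, choose $s$ with $2^{s+1}<z\le2^{s+2}$. Then $U_j^s=1$, so $Y_j\ge z/4$.

By Doob's inequality, switch $s$ is ever turned on with probability at most $m/2^{s+1}$. Each time it is turned off, the conditional probability that it is turned on again is at most $1/2$. So the expected number of times it is turned on is at most $m/2^s$. Multiply by $2^s$ and sum over $s$. □

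## 3. Averages over dyadic rectangles of equal volume.

A *shape* is a vector $a=(a_1,\ldots,a_d)$ of nonnegative integers, and $|a|=\sum_ia_i$. The dyadic rectangles of shape $a$ have sides $2^{-a_1},\ldots,2^{-a_d}$. Let $E_af(x)$ be the mean of $f$ over the one that contains $x$. There are at most $(N+1)^{d-1}$ shapes with $|a|=N$, and we set

$$M_Nf=\frac1{(N+1)^{d-1}}\sum_{|a|=N}E_af .$$

**THEOREM 2.** *Let $f\ge0$ be integrable on $\mathbb R^d$, and let $u>0$. If $f\le B$, then*

$$\lambda\Big\{\sup_{N\ge0}M_Nf>u\Big\}\le\frac{C\,\ell(B/u)^2}{u}\int f. \tag{2}$$

*Without any bound on $f$, for every integer $L\ge1$,*

$$\lambda\Big\{\max_{N<L}M_Nf>u\Big\}\le\frac{C\,\ell(L)^2}{u}\int f. \tag{3}$$

The operators $E_a$ act separately on the unit cubes of the integer grid. It therefore suffices to work on $[0,1)^d$, which in this section serves as the probability space.

Let $\mathcal F_a$ be the $\sigma$-field generated by the rectangles of shape $a$, so that $E_af=\mathbf E\{f\mid\mathcal F_a\}$. A *line* is a sequence of shapes in which one coordinate runs through $0,1,2,\ldots$ and the others are fixed. Along a line, $E_af$ is a martingale, and each line has at most one shape with $|a|=N$.

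**LEMMA D1.** *Let $h\ge0$ be integrable, let $L\ge1$ and $T\ge2$ be integers, and put $w=L^{1-d}$. Then*

$$\mathbf P\Big\{\max_{N<L}\,w\sum_{|a|=N}\min(E_ah,2^T)>14\Big\}\le(2d^2\log T+2d)\int h .$$

PROOF. Put $\eta=1/(2d\log T)$ and $F_N=w\sum_{|b|=N}E_bh$.

*The exceptional set.* Let $\mathcal G^i_j$ be generated by the first $j$ binary digits of $x_i$ together with all the other coordinates of $x$. If $b_i\ge j$, then by Fubini's theorem

$$\mathbf E\{E_bh\mid\mathcal G^i_j\}=E_{b'}h, \tag{4}$$

where $b'$ is $b$ with its $i$-th coordinate replaced by $j$. Hence

$$\Pi^i_j=w\sum_{b\in\{0,\ldots,L-1\}^d:\ b_i=j}E_bh,\qquad0\le j<L,$$

is a martingale for $(\mathcal G^i_j)_j$ with mean $\int h$. Let $\Omega$ be the event that $\Pi^i_j>\eta$ for some $i$ and $j$. By Doob's inequality,

$$\mathbf P\{\Omega\}\le\frac d\eta\int h=2d^2\log T\int h. \tag{5}$$

*The tail on one rectangle.* We claim that for every shape $a$ with $|a|=N<L$,

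$$\mathbf P\{F_N>1,\ \Omega^c\mid\mathcal F_a\}\le\frac{2d}T. \tag{6}$$

Fix $N$, and define

$$Z^i_j=I_{\{\Pi^i_0\le\eta,\ldots,\Pi^i_j\le\eta\}}\;w\sum_{|b|=N,\ b_i=j}E_bh,\qquad S^i_j=\sum_{q=j}^{L-1}Z^i_q .$$

The variable $Z^i_j$ is $\mathcal G^i_j$-measurable, and the indicators decrease in $j$. The map $b\mapsto b'$ of (4) is one-to-one on $\{|b|=N\}$, since the other coordinates determine $b_i$. Therefore

$$\mathbf E\{S^i_j\mid\mathcal G^i_j\}\le I_{\{\Pi^i_j\le\eta\}}\;w\sum_{|b|=N,\ b_i\ge j}E_{b'}h\le I_{\{\Pi^i_j\le\eta\}}\,\Pi^i_j\le\eta .$$

Lemma M1 gives $\mathbf P\{S^i_j>1/d\mid\mathcal G^i_j\}\le2/T$.

Every $b$ with $|b|=|a|$ has $b_i\ge a_i$ for some $i$. Thus $F_N\le\sum_iS^i_{a_i}$ on $\Omega^c$. As $\mathcal F_a\subseteq\mathcal G^i_{a_i}$ for every $i$, the union bound yields (6).

*Counting upward jumps.* Apply Lemma M2 to $E_ah$ along each of the $L^{d-1}$ lines in the first direction whose fixed coordinates are less than $L$. This produces $\mathcal F_a$-measurable variables $Y_a$. Put $J_a=(Y_a-Y_{a-e_1})_+$, where $e_1=(1,0,\ldots,0)$ and $Y_{a-e_1}=0$ if $a_1=0$. Then $J_a$ is $\mathcal F_a$-measurable, and

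$$w\sum_{|a|<L}\mathbf EJ_a\le T\int h. \tag{7}$$

Let $G_N=w\sum_{|a|=N}Y_a$ and $G_{-1}=0$. We have

$$G_N\le2F_N,\qquad w\sum_{|a|=N}\min(E_ah,2^T)\le2+4G_N,\qquad G_N-G_{N-1}\le w\sum_{|a|=N}J_a .$$

On the event of the lemma, $G_N>3$ for some $N<L$, so the sequence $(G_N-2)_+$ climbs from $0$ to more than $1$. It can increase at step $N$ only if $G_N>2$, hence only if $F_N>1$, and then by at most $G_N-G_{N-1}$. Consequently, on that event,

$$1\le w\sum_{|a|<L}J_a\,I_{\{F_{|a|}>1\}} .$$

Integrate over $\Omega^c$, conditioning the term with index $a$ on $\mathcal F_a$. By (6) and (7), the part of the event outside $\Omega$ has probability at most $2d\int h$. Adding (5) finishes the proof. □

Lemma D1 has the right normalization only for $N$ comparable to $L$. To combine these ranges we use a Calderón–Zygmund stopping time, in the spirit of Zó (1976).

**LEMMA D2.** *Let $K=2^{d-1}(2d+19)$. For every integrable $f\ge0$ and every integer $T\ge2$,*

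$$\mathbf P\Big\{\sup_{N\ge0}\frac1{(N+1)^{d-1}}\sum_{|a|=N}\min(E_af,2^T)>K\Big\}\le C\log^2T\int f .$$

PROOF. We may assume $\int f\le1$. Write $\bar s=(s,\ldots,s)$, and let $\sigma$ be the first $s$ with $E_{\bar s}f>1$. Then $1\le\sigma\le\infty$ and $\mathbf P\{\sigma<\infty\}\le\int f$. Put $R=\lceil\log_2T\rceil$. For $p\ge1$ and $m\ge0$, define

$$f_p=fI_{\{2^{p-1}\le\sigma<2^p\}},\qquad g_m=fI_{\{\sigma\ge2^m\}},\qquad h_m=\sum_{m-R<p\le m}f_p .$$

Given $N$, choose $L=2^m$ with $L/2<N+1\le L$, and put $w=L^{1-d}$. Then $(N+1)^{1-d}\le2^{d-1}w$, and

$$f=g_m+h_m+\sum_{p\le m-R}f_p .$$

Since $z\mapsto\min(z,2^T)$ is subadditive, we may bound the contributions of these three parts to $w\sum_{|a|=N}\min(E_af,2^T)$ separately.

The event $\{\sigma\ge L\}$ belongs to $\mathcal F_{\overline{L-1}}$, and $E_{\overline{L-1}}f\le1$ on it. Hence $E_{\overline{L-1}}\,g_m\le1$, and so $E_ag_m\le1$ whenever $|a|<L$. The first part contributes at most $1$.

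We have $\sum_m\int h_m\le R\int f$. By Lemma D1, the second part contributes at most $14$, for all $N$ at once, outside an event of probability at most $R(2d^2\log T+2d)\int f$.

For the third part, consider a point where $\sigma=\infty$. If $\min_ia_i\ge2^p$, the event defining $f_p$ belongs to $\mathcal F_a$, so $E_af_p$ vanishes at this point. The shapes with $|a|<L$ and $a_i<2^p$ lie on at most $2^pL^{d-2}$ lines in a direction other than $i$. So at most $d\,2^pL^{d-2}$ lines matter.

By Lemma M2, on each of these lines $\min(E_af_p,2^T)\le2+4V'$, where $V'$ is the total upward movement of the process $Y$ and $\mathbf EV'\le T\int f_p$. Thus $f_p$ contributes at most $2d\,2^{p-m}+4V_{m,p}$, where $V_{m,p}$ depends on $N$ only through $m$, and

$$\mathbf EV_{m,p}\le d\,2^{p-m}\,T\int f_p .$$

The sum $V=\sum_p\sum_{m\ge p+R}V_{m,p}$ satisfies $\mathbf EV\le d\,2^{1-R}T\int f\le2d\int f$. Where $\sigma=\infty$ and $V\le1$, the third part contributes at most $2d+4$.

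The three bounds add up to $2d+19$. The excluded events have total probability at most $C\log^2T\int f$. □

PROOF OF THEOREM 2. Apply Lemma D2 to $Kf/u$.

For (2), take the least $T\ge2$ with $2^T\ge KB/u$. The truncation then has no effect, and $\log T\le C\ell(B/u)$.

For (3), take the least $T\ge2$ with $2^T\ge L^{d-1}$, so that $\log T\le C\ell(L)$. The shapes with $|a|<L$ lie on $L^{d-1}$ lines. By Doob's inequality on each line, the truncation affects none of them outside an event of probability at most $(K/u)\int f$. □

## 4. Differentiation along hyperbolic crosses.

For small $t>0$, define

$$\Psi_tf(x)=\frac1{v(t)}\int_{x+H_t}f .$$

The integral extends over the entire unbounded cross.

**THEOREM 3.** *Let $f\ge0$ be integrable on $\mathbb R^d$.*

*(i) If $f$ satisfies (1), then $\Psi_tf(x)\to f(x)$ as $t\downarrow0$, at almost all $x$.*

*(ii) In any case, at almost all $x$, we have $\liminf_{t\downarrow0}\Psi_tf(x)\ge f(x)$, and for every $\epsilon>0$,*

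$$\Psi_tf(x)=o\big((\log\log\log(1/t))^{2+\epsilon}\big). \tag{8}$$

*(iii) In any case, every sequence of values of $t$ tending to zero has a subsequence along which $\Psi_tf\to f$ almost everywhere.*

PROOF. *The central part of the cross.* Let $H_t^0=H_t\cap[-1/8,1/8]^d$ and

$$A_tf(x)=\frac1{v(t)}\int_{x+H^0_t}f,\qquad 0<t\le t_0=16^{-d}.$$

The distribution function of a product of $d$ independent uniform variables gives, for $t\le\delta^d$,

$$\lambda\big(H_t\cap[-\delta,\delta]^d\big)=2^dt\sum_{j=0}^{d-1}\frac{\log^j(\delta^d/t)}{j!}.$$

This is asymptotic to $v(t)$ for every fixed $\delta>0$. So the kernels $I_{H^0_t}/v(t)$ form an approximate identity. In particular, $A_tf\to f$ in $L_1$, and $A_tg\to g$ everywhere when $g$ is continuous with compact support.

Define $N\ge0$ by $2^{-N-1}<16^dt\le2^{-N}$. For $y\in H^0_t$ with no zero coordinate, choose the shape $b$ with $2^{-b_i-1}<8|y_i|\le2^{-b_i}$. Then $2^{-|b|}<16^dt\le2^{-N}$, so some shape $a\le b$ has $|a|=N$. Up to a null set, $H^0_t$ is therefore covered by the boxes

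$$Q_a=\prod_{i=1}^d[-2^{-a_i}/8,\ 2^{-a_i}/8],\qquad|a|=N .$$

We now use the familiar shift by one third. The grids $2^{-j}\mathbb Z$ and $\frac13+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$, so an interval of length $2^{-j}/4$ misses one of them. Hence $x+Q_a$ lies in a dyadic rectangle of shape $a$ translated by some $\theta\in\{0,\frac13\}^d$.

Also $N+1\le\log_2(1/t)$, so $2^{-N}(N+1)^{d-1}\le Cv(t)$. Writing $f^\theta=f(\cdot+\theta)$, we obtain

$$A_tf(x)\le C\sum_\theta M_Nf^\theta(x-\theta).$$

Theorem 2 now gives

$$\lambda\Big\{\sup_{t\le t_0}A_tf>u\Big\}\le\frac{C\ell(B/u)^2}u\int f\quad\text{if }f\le B, \tag{9}$$

and, for all $f$,

$$\lambda\Big\{\sup_{2^{-L}\le t\le t_0}A_tf>u\Big\}\le\frac{C\ell(L)^2}u\int f. \tag{10}$$

*Growth, and the arms of the cross.* Apply (10) with $L_j=\lceil\exp\exp(2^j)\rceil$ and $u_j=2^{(2+\epsilon/2)j}$. The bounds are summable in $j$. For $2^{-L_j}\le t<2^{-L_{j-1}}$, the quantity $\log\log\log(1/t)$ is comparable to $2^j$. By the Borel–Cantelli lemma, (8) holds with $A_t$ in place of $\Psi_t$.

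We prove (8) itself by induction on the dimension. In dimension one it follows from Lebesgue's differentiation theorem. If $y\in H_t\setminus H^0_t$, then $\prod_{j\ne i}|y_j|\le8t$ for some $i$. Hence the integral of $f$ over $x+(H_t\setminus H^0_t)$ is at most a sum of $d$ integrals of marginals of $f$ over $(d-1)$-dimensional crosses with parameter $8t$.

These marginals are integrable. By the induction hypothesis with $\epsilon=1$, the sum is $o\big(t\log^{d-2}(1/t)(\log\log\log(1/t))^3\big)$ at almost all $x$, and this is $o(v(t))$. Thus, for every integrable $f\ge0$,

$$\Psi_tf-A_tf\to0\quad\text{almost everywhere}. \tag{11}$$

This completes the induction. Together with the $L_1$ convergence of $A_tf$, it also proves (iii).

*Bounded functions.* Let $f\le B$, and let $g$ be continuous with compact support and $0\le g\le B$. Then

$$\limsup_{t\downarrow0}|A_tf-f|\le\sup_{t\le t_0}A_t|f-g|+|f-g| .$$

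By (9) and Markov's inequality, the left side exceeds $2u$ on a set of measure at most $Cu^{-1}\ell(B/u)^2\int|f-g|$. This can be made arbitrarily small, so $A_tf\to f$ almost everywhere. For general $f$, apply this to $\min(f,B)$ and let $B\to\infty$. This gives the lower bound in (ii).

*Proof of (i).* Put $B_j=\exp\exp(2^j)$, and split $f=\sum_{j\ge0}f_j$, where

$$f_0=fI_{\{f\le B_0\}},\qquad f_j=fI_{\{B_{j-1}<f\le B_j\}}\quad(j\ge1).$$

For $j\ge1$ we have $\ell(f)\ge2^{j-1}$ where $f_j>0$, and $\ell(j^2B_j)\le C2^j$. By (9) and (1),

$$\sum_{j\ge1}\lambda\Big\{\sup_{t\le t_0}A_tf_j>j^{-2}\Big\}\le C\sum_{j\ge1}j^2\,4^j\int f_j<\infty .$$

At almost all $x$, therefore, $\sup_tA_tf_j(x)\le j^{-2}$ for all large $j$, while $A_tf_j(x)\to f_j(x)$ for each $j$. By dominated convergence for series, $A_tf(x)\to f(x)$. Now apply (11). □

## 5. Pointwise consistency of the product nearest neighbor estimate.

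**THEOREM 4.** *Let $f$ be a density satisfying (1). If $k\to\infty$ and $k/n\to0$, then at almost all $x$,*

$$g_{k,n}(x)\to f(x)\quad\text{in probability}.$$

*If in addition $k/\log n\to\infty$, the convergence holds almost surely.*

PROOF. Since $k/n\to0$, we have $t_n\to0$ and $\log(1/t_n)\sim\log(n/k)$. Hence, for each $c>0$,

$$\frac nk\,v(t_n/c)\to\frac1c. \tag{12}$$

Let $N_n(c)$ be the number of data points in $x+H_{t_n/c}$. Then

$$g_{k,n}(x)\ge c\iff D_k(x)\le t_n/c\iff N_n(c)\ge k .$$

The variable $N_n(c)$ is binomial with mean $kz_n$, where

$$z_n=\frac nk\,v(t_n/c)\,\Psi_{t_n/c}f(x).$$

With $\varphi(z)=z-1-\log z$, Chernoff's bounds read

$$\mathbf P\{g_{k,n}(x)\ge c\}\le e^{-k\varphi(z_n)}\ \text{ if }z_n<1,\qquad \mathbf P\{g_{k,n}(x)<c\}\le e^{-k\varphi(z_n)}\ \text{ if }z_n>1. \tag{13}$$

Take $x$ as in Theorem 3(i). By (12), $z_n\to f(x)/c$. Given $\delta>0$, apply the first bound in (13) with a rational $c\in(f(x),f(x)+\delta)$. If $f(x)>0$, apply the second with a positive rational $c\in(f(x)-\delta,f(x))$. We obtain $\gamma>0$ such that for all large $n$,

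$$\mathbf P\{|g_{k,n}(x)-f(x)|>\delta\}\le2e^{-\gamma k}.$$

This tends to zero, and it is summable in $n$ when $k/\log n\to\infty$. □

## 6. Arbitrary densities.

**THEOREM 5.** *Let $f$ be any density, and let $k\to\infty$, $k/n\to0$. For all $\delta,\epsilon>0$,*

$$\int\mathbf P\{|g_{k,n}(x)-f(x)|>\delta\}\,f(x)\,dx\to0,$$

*and at almost all $x$,*

$$\mathbf P\Big\{f(x)-\delta\le g_{k,n}(x)\le\big(\log\log\log(n/k)\big)^{2+\epsilon}\Big\}\to1 .$$

PROOF. By Theorem 3(iii) and diagonalization, every subsequence of the integers has a further subsequence along which $\Psi_{t_n/c}f(x)\to f(x)$ for all rational $c>0$, at almost all $x$. The proof of Theorem 4 applies along it. Dominated convergence then gives the first assertion.

The lower bound in the second assertion follows from (12), (13) and the lower bound in Theorem 3(ii).

For the upper bound, take $c=c_n=(\log\log\log(n/k))^{2+\epsilon}$. We still have $\log(c_n/t_n)\sim\log(n/k)$, so $(n/k)\,v(t_n/c_n)\sim1/c_n$. By (8), $z_n\to0$, and (13) applies. □

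NOTE. Whether Theorems 3(i) and 4 hold for every density is left open. It would suffice to remove the factor $\ell(B/u)^2$ from (2). By Theorems 4 and 5, a counterexample would have to violate (1), err only upward, and overshoot by no more than a power of $\log\log\log n$.

## 7. Regression and classification.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f$ and $|Y|\le1$. Put $r(x)=\mathbf E\{Y\mid X=x\}$. Let $r_n(x)$ be the mean of the $Y_j$ over the $k$ nearest neighbors of $x$ in the product ranking. Ties have probability zero. No continuity is assumed of $r$ or $f$.

**THEOREM 6.** *Let $k\to\infty$ and $k/n\to0$. If $f$ satisfies (1), then $\mathbf E|r_n(x)-r(x)|\to0$ at almost all $x$ with $f(x)>0$. For every density $f$,*

$$\mathbf E\int|r_n-r|\,f\to0 .$$

PROOF. Take a rational $c$ with $0<c<f(x)$. Given $X_1,\ldots,X_n$, the variables $Y_j-r(X_j)$ are independent and centered, with variance at most one. When $g_{k,n}(x)\ge c$, all $k$ neighbors lie in $x+H_{t_n/c}$. Hence

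$$\mathbf E|r_n(x)-r(x)|\le\frac1{\sqrt k}+2\,\mathbf P\{g_{k,n}(x)<c\}+\frac nk\int_{x+H_{t_n/c}}|r(y)-r(x)|\,f(y)\,dy .$$

The second term tends to zero at almost all such $x$ by Theorem 5.

Under (1), apply Theorem 3(i) to $f$ and to the functions $|r-q|f$ with $q$ rational. By (12), at almost all $x$ the upper limit of the third term is at most $2|r(x)-q|f(x)/c$ for every $q$, and so it is zero.

For arbitrary $f$, Theorem 3(iii) and diagonalization make the same argument valid along a subsequence of any given subsequence. Dominated convergence completes the proof. □

For $Y\in\{0,1\}$, the majority vote among the $k$ neighbors has excess error probability at most $2\,\mathbf E\int|r_n-r|f$ (Devroye, Györfi and Lugosi, 1996, Theorem 2.2). This scale-invariant rule is therefore Bayes consistent whenever $X$ has a density.
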